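\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Sixth-Power Law for Approximate Equilibria with\\ Disjoint Communities in Information Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Marbach's model of an information network, $N$ consumers and $M$ producers are equally spaced on a circle of topics and organize themselves into communities. We determine how close to a Nash equilibrium they can come with $K$ disjoint interval communities of small diameter, when every agent spends its whole budget in one community. We assume that $M$ and $N$ are comparable, that the interest and ability functions are non-degenerate at zero, and that $K$ exceeds a constant. If $K$ does not divide $N$, the smallest $\eps$ for which such a structure is an $\eps$-equilibrium is of order $\min\{1,K^6/N\}$. The equal-arc structures studied by Marbach reach only a constant $\eps$ in this case. To do better, some producers must produce content that is slightly suboptimal for them. For prime $N$ and $\eps$ between a large multiple of $1/N$ and a small constant, it follows that the largest sustainable number of such communities, each with at least two consumers, is of order $(\eps N)^{1/6}$.
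\end{abstract}

\section{Introduction}

An information network consists of agents who produce content and agents who consume it. Marbach~\cite{cont} modeled the formation of communities in such a network as a game played by a continuum of agents on a circle of topics. He showed that a partition of the circle into suitably short equal arcs is a Nash equilibrium. In~\cite{disc} he replaced the continuum by finitely many equally spaced agents, and argued that the same partition is an $\eps$-equilibrium once the spacing is small enough. No rate was given.

A finite population usually cannot be divided evenly. Some communities then have one more member than their neighbors, which makes them more attractive. This paper asks how much of the resulting incentive to move is unavoidable. We call the largest gain that an agent can obtain by deviating the \emph{regret} of a community structure. We minimize the regret over all structures with $K$ disjoint communities of small diameter in which the consumers of each community form an interval and all agents use their full budgets. The sizes of the communities, the assignment of the producers, and the content that they produce are otherwise free.

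Suppose that there are $N$ consumers and a comparable number of producers, that $K$ exceeds a constant, and that $K$ does not divide $N$. Under Assumption~\ref{ass} below, we prove that the optimal regret is
\[
\Theta\big(\min\{1,K^6/N\}\big).
\]
The structures of~\cite{disc} have regret $\Theta(1)$, however large $N$ is. For fixed $K$ they can therefore be improved by a factor of order $N$, and by no more. Once $K$ is of order $N^{1/6}$, they cannot be improved by more than a constant factor.

The lower bound also describes what an improvement must look like. In~\cite{disc} the producers and consumers of a community occupy the same arc, and each producer chooses its best content. We show that both properties must be given up to bring the regret below a constant.

The paper is organized as follows. Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model} and~\ref{sec:struct} define the model and the class of community structures. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} discusses their scope. The proofs are in the appendices.

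\section{Related Work}\label{sec:related}

The closest work is~\cite{disc}, whose model we use. Proposition~1 of that paper is stated for the utilities themselves, but the estimate at the end of its proof bounds the gain from a deviation \emph{multiplied by the spacing of the agents}. Corollary~\ref{cor:source} shows that this normalization cannot be dropped. With the normalization, our results give the exact rate for the structures of~\cite{disc}, and the best possible rate in our class, when $K\nmid N$. Comparing the discrete production problem with a continuous one by Riemann sums is an idea from~\cite{disc}. We prove all the estimates that we need, and use no result of~\cite{cont,disc}.

Later work by Li, Carrington and Marbach~\cite{li}, building on~\cite{carr}, considers a continuum of agents with piecewise linear interests and constant production ability. It shows that equal-arc equilibria in which all agents have positive utility are unstable under a dynamics of the community borders. Our question is static, and concerns the effect of indivisible agents. Indifference of border agents is also a standard equilibrium condition in models of jurisdiction formation; see Musatov, Savvateev and Weber~\cite{msw}.

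There is a general theory of approximate pure equilibria in games with many players, for example in Carmona and Podczeck~\cite{cp} and Azrieli and Shmaya~\cite{as}. It does not give lower bounds for this game with a prescribed number of communities. Our construction uses the observation of Akerlof and Yellen~\cite{ay} that a small departure from optimal behavior has a second-order cost to the agent and can have a first-order effect on others. Our lower bound uses an approximate version of the familiar first integral of a translation-invariant variational problem.

\section{Mathematical Model}\label{sec:model}

The content space is the circle $\mathbb R/\mathbb Z$ with distance $d$. There are $N$ equally spaced consumers and $M$ equally spaced producers, and the offset between the two lattices is arbitrary. An agent is identified with its position.

An item of type $x$ made by producer $z$ is relevant with probability $g(d(x,z))$. It interests consumer $y$ with probability $f(d(x,y))$, and reading it costs $c$. Its net value to $y$ is therefore
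\[
g(d(x,z))\,f(d(x,y))-c .
\]
In~\cite{disc} the circle has length $2L$, the budgets for consumption and production are $E_p$ and $E_q$, and $f(0)g(0)>c$. Rescaling distances and utilities, we take $2L=E_p=E_q=f(0)=g(0)=1$.

\begin{assumption}\label{ass}
The functions $f,g:[0,1/2]\to[0,1]$ are non-increasing. The function $f$ is twice continuously differentiable, with $a=-f'(0)>0$. The function $g$ is twice continuously differentiable near $0$, with $g'(0)=0$ and $\gamma=-g''(0)>0$. The cost satisfies $c\ge0$ and $v=1-c>0$. Finally, $1/\Lambda\le M/N\le\Lambda$ for a constant $\Lambda$.
\end{assumption}

The conditions on $f$ and $g$ follow from Assumption~1 of~\cite{disc} if the strict concavity of $g$ required there is taken to include $g''(0)<0$. We do not need $f$ to be concave.

We write $A\lesssim B$ or $A=O(B)$ for an inequality up to a constant factor, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants never depend on $N$, $M$, $K$ or the offset. They depend on $f$ only through $a$ and an upper bound on $|f''|$.

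\section{Disjoint Interval Community Structures}\label{sec:struct}

\subsection{Communities and Utilities}

\begin{definition}
An \emph{$r$-local structure} $\cS$ with $K$ communities consists of
\begin{enumerate}
\item[(a)] a partition of the consumers into non-empty blocks $D_1,\dots,D_K$ of consecutive consumers, numbered cyclically;
\item[(b)] a partition of the producers into non-empty sets $S_1,\dots,S_K$, such that each $D_k\cup S_k$ has diameter at most $r$;
\item[(c)] for each producer $z$, a probability distribution $\beta_z$ over content types.
\end{enumerate}
The agents in $D_k\cup S_k$ spend their whole budgets in community $k$.
\end{definition}

Let $n_k=|D_k|$ and $m_k=|S_k|$. Give each consumer the cell of length $1/N$ centered at it, and let $I_k=[b_{k-1},b_k)$ be the union of the cells of $D_k$. This arc has length $\ell_k=n_k/N$, and we denote its midpoint by $\mu_k$.

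Community $k$ offers a consumer at $y$, and a producer at $z$ who makes content $x$, the utilities
\[
U_k(y)=\sum_{z\in S_k}\int\big[g(d(x,z))f(d(x,y))-c\big]\,d\beta_z(x),\qquad
V_k(z,x)=\sum_{y\in D_k}\big[g(d(x,z))f(d(x,y))-c\big].
\]

The structures of~\cite[Definition~1]{disc} are obtained by cutting the circle into $K$ half-open arcs of length $1/K$. All agents in an arc form a community, and each producer makes a single content type that maximizes $V_k(z,\cdot)$. We call these the \emph{equal-arc structures}. They are $r$-local when $1/r\le K\le\min\{N,M\}$.

\subsection{$\eps$-Equilibrium}

A deviating agent may divide its budget among the communities in any way, or leave part of it unused. Its utility is linear in its own allocation. Hence the regrets of $y\in D_k$ and $z\in S_k$ are
\[
\max\Big\{0,\max_jU_j(y)\Big\}-U_k(y)
\qquad\text{and}\qquad
\max\Big\{0,\max_j\sup_xV_j(z,x)\Big\}-\int V_k(z,x)\,d\beta_z(x).
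\]
Let $\eps(\cS)$ be the largest regret of an agent. As in~\cite{disc}, $\cS$ is an $\eps$-equilibrium if $\eps(\cS)<\eps$. We also use the \emph{content regret}
\[
\eta(\cS)=\max_k\max_{z\in S_k}\Big[\sup_xV_k(z,x)-\int V_k(z,x)\,d\beta_z(x)\Big]\le\eps(\cS),
\]
which is the most that a producer can gain without changing its community. Finally, let $\eps^*(K)$ be the infimum of $\eps(\cS)$ over all $r$-local structures with $K$ communities.

\section{Results}\label{sec:results}

Let Assumption~\ref{ass} hold, and fix a sufficiently small constant $r>0$. There are constants $\theta>0$ and $K_0$ for which the following results hold.

\subsection{The Optimal Regret}

\begin{prop}\label{prop:main}
If $K_0\le K\le\min\{N,M\}$ and $K\nmid N$, then
\[
\eps^*(K)\asymp\min\Big\{1,\frac{K^6}{N}\Big\}.
\]
The upper bound is attained by a structure in which the producers of each community are consecutive and each producer makes a single content type.
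\end{prop}

The exponent can be explained informally. One extra consumer raises the utility of a producer by a constant. Near a border, that utility changes with the position of the producer at a rate of order $N/K^2$. The border between the producers therefore moves by about $K^2/N$, and about $K^2$ producers change sides. This upsets the consumers at the border by about $K^2$. To restore their indifference, the roughly $N/K$ producers of a community must shift their content by $\xi\approx K^3/N$. Each of them then loses about $N\xi^2\approx K^6/N$.

The main work in the lower bound is to show that no choice of community sizes spreads this cost more thinly. The imbalance at a border is governed by a third difference of the integers $n_k$. This difference cannot vanish all around the circle unless the $n_k$ are equal.

\subsection{Properties of Structures with Small Regret}

\begin{prop}\label{prop:forced}
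Let $K\ge K_0$ and $K\nmid N$. Every $r$-local structure $\cS$ with $K$ communities and $\eps(\cS)\le\theta$ has the following properties.
\begin{enumerate}
\item[(a)] $\eta(\cS)\gtrsim K^6/N$.
\item[(b)] For some $k$, a producer in $S_k$ is at distance $\gtrsim K^2/N$ from the arc $I_k$.
\end{enumerate}
\end{prop}

Thus some producer must forgo its best content, and the producers cannot be aligned with the consumers. Equal-arc structures have neither property.

\begin{cor}\label{cor:source}
If $K_0\le K\le\min\{N,M\}$ and $K\nmid N$, then every equal-arc structure satisfies $\theta<\eps(\cS)\lesssim1$. Moreover, there are $f,g,c$ satisfying the assumptions of~\cite{disc} such that, for every number of arcs allowed there, equal-arc structures have regret above $\theta$ for arbitrarily large $N=M$.
\end{cor}

Proposition~1 of~\cite{disc} must therefore be read with utilities multiplied by the spacing $\delta\asymp1/N$. In these units, and for $K$ as in the corollary, equal-arc structures have regret $\Theta(\delta)$, while the optimum is $\Theta(\min\{\delta,K^6\delta^2\})$.

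\subsection{The Number of Communities}

In~\cite{disc} each community has at least two consumers. Under this convention we obtain a sixth-root law.

\begin{cor}\label{cor:number}
There is a constant $C_0$ such that the following holds for prime $N$ and $C_0/N\le\eps\le\theta$. Among the $r$-local $\eps$-equilibria with at least two consumers in each community, the largest number of communities is of order $(\eps N)^{1/6}$.
\end{cor}

\subsection{Evenly Divisible Consumers}

When only the producers cannot be divided evenly, the regret is smaller, but it remains positive.

\begin{prop}\label{prop:div}
If $K\ge K_0$, $K^3\le N$, $K\mid N$ and $K\nmid M$, then
\[
K^2/N\lesssim\eps^*(K)\lesssim K^4/N .
\]
\end{prop}

Hence, for each fixed $K\ge K_0$, the optimal regret is of order $1/N$ along all large populations with $K\nmid\gcd(N,M)$.

\section{Conclusions}\label{sec:concl}

When $K\nmid N$, we have determined up to constant factors how far the approximate equilibria of~\cite{disc} can be improved with disjoint interval communities of small diameter. The continuous model supports arbitrarily many such communities at no cost. A finite population pays for the indivisibility of its consumers, and the cost grows as the sixth power of the number of communities.

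Our bounds in Proposition~\ref{prop:div} match in $N$ but not in $K$, and we claim no lower bound when $K$ divides both $N$ and $M$. The lower bounds also do not cover overlapping communities, consumer sets that are not intervals, communities of large diameter, or structures in which agents leave part of their budgets unused.

\appendix

\section{Properties of the Continuous Production Problem}\label{app:cont}

We choose $r$ small, then $\theta$ small, and then $K_0$ large. In Appendices~\ref{app:cont}--\ref{app:upper}, implied constants and the constants $C,\kappa>0$ do not depend on these three choices. The values of $C$ and $\kappa$ may change from line to line. The symbol $o(1)$ denotes a quantity that the three choices make uniformly as small as we wish. We always have $N\ge K\ge K_0$, and we put
\[
\ell=1/K,\qquad \omega=K^2/N .
\]
Nearby points of the circle are treated as real numbers, and $g$ is extended to an even function.

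For an arc of length $\la$ centered at $0$ and a producer at $u$, define
\[
F(\la,x)=\int_{-\la/2}^{\la/2}f(d(x,y))\,dy,\qquad
J(\la,u,x)=g(d(x,u))F(\la,x)-c\la,\qquad
W(\la,u)=\sup_xJ(\la,u,x).
\]
The values of content $x$ to consumers at the two ends of the arc are
\[
w^\pm(\la,u,x)=g(d(x,u))\,f(d(x,\pm\la/2))-c .
\]
Letter subscripts on these functions denote partial derivatives.

\begin{lemma}\label{lem:W}
For $0<\la\le10r$ and $|u|\le10r$ the following hold.
\begin{enumerate}
\item[(a)] $J(\la,u,\cdot)$ has a unique maximizer $X=X(\la,u)$. It is odd in $u$ and continuously differentiable, with $X=O(\la|u|)$, $X_u=O(\la)$ and $X_\la=O(|u|)$.
\item[(b)] $W-J(\la,u,x)\gtrsim\min\{d(x,X)^2,\la\,d(x,X)\}$ for all $x$, and $W-J(\la,u,x)\lesssim(x-X)^2$ for $|x|\le\la/2$.
\item[(c)] $W$ is even in $u$ and twice continuously differentiable, with
\begin{gather*}
W_\la=v+O(\la+u^2),\qquad W_u=O(\la|u|),\qquad W_{uu}=-(\gamma+o(1))\la,\\
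W_{\la u}=O(|u|),\qquad W_{\la\la}=O(1).
\end{gather*}
\item[(d)] $w^\pm(\la,u,X)=W_\la\mp W_u/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|x|\le\la/2$ we have
\[
F_x=f(\la/2+x)-f(\la/2-x),\qquad F_\la=\tfrac12\big[f(\la/2+x)+f(\la/2-x)\big].
\]
Therefore $F=\la(1+O(\la))$, $F_\la=1+O(\la)$, $F_{xx}=-2a+O(\la)$, $F_{\la\la}=O(1)$, and $F_x,F_{\la x}=O(|x|)$. It follows that $J_{xx}=-2a+o(1)$ on this interval. Also $J_x(\la,u,0)=O(\la|u|)$. So $J$ has a unique critical point $X=O(\la|u|)$ in the interval, $|X|\le\la/4$, and $J(\la,u,X)-J(\la,u,x)\asymp(x-X)^2$ there.

Now let $\la/2\le|x|\le1/2$. We claim that $F(\la,0)-F(\la,x)\gtrsim\la|x|$. For $|x|$ below a small constant, this follows from
\[
F(\la,0)=\la\big(1-a\la/4+O(\la^2)\big),\qquad F(\la,x)=\la\big(1-a|x|+O(x^2)\big).
\]
For larger $|x|$ it follows from the monotonicity of $f$. The monotonicity of $g$ gives $g(d(x,u))\le g(u)+C|u||x|$. Hence
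\[
J(\la,u,0)-J(\la,u,x)\ge\kappa\la|x|-C\la|u||x|\gtrsim\la\,d(x,X).
\]
This proves (b), and shows that $X$ is the unique global maximizer.

At $x=X$ we have $J_{xu}=O(\la)$ and $J_{x\la}=O(|u|)$. The implicit function theorem and symmetry give the rest of (a). By the envelope theorem,
\[
W_u=-g'(X-u)F(\la,X),\qquad W_\la=g(X-u)F_\la(\la,X)-c .
\]
Differentiating once more, with $g''=-\gamma+o(1)$ and the bounds above, gives (c). Finally, at $x=X$ we have $w^++w^-=2W_\la$ and $w^--w^+=gF_x=-g'F=W_u$, where we used $J_x=0$. This is (d).
\end{proof}

By evenness and part (c), for $\la\le r$ and $|t|\le3r$ we have
\begin{equation}\label{eq:sym}
|W_\la(\la,\la/2+t)-W_\la(\la,\la/2-t)|+|W_u(\la,\la/2+t)-W_u(\la,\la/2-t)|\lesssim\la|t| .
\end{equation}
For the first term, integrate $W_{\la u}=O(|u|)$ between $|\la/2-t|$ and $|\la/2+t|$.

Consider next two adjacent arcs of lengths $\la$ and $\la'$, and a producer at signed distance $t$ from their common endpoint. Its gain from choosing the second arc over the first is
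\[
\Psi(\la,\la',t)=W(\la',\la'/2-t)-W(\la,\la/2+t).
\]

\begin{lemma}\label{lem:Psi}
If $\la,\la'\in[\ell/2,2\ell]$, $|\la'-\la|\le\ell^2$ and $|t|\le3r$, then
\begin{gather*}
\Psi(\la,\la',0)=(v+o(1))(\la'-\la),\qquad \Psi_t\asymp\ell^2,\\
\Psi_{\la'}=v+o(1),\qquad \Psi_\la+\Psi_{\la'}=O(|\la'-\la|+\ell|t|).
\end{gather*}
\end{lemma}

\begin{proof}
Put $Y=W_\la+W_u/2=v+o(1)$. Then $\Psi_{\la'}=Y(\la',\la'/2-t)$ and $\Psi_\la=-Y(\la,\la/2+t)$. The first and third claims follow. The fourth follows from \eqref{eq:sym} and the boundedness of the second derivatives of $W$. Finally,
\[
\Psi_t=W_u(\la',t-\la'/2)-W_u(\la,t+\la/2)=(\gamma+o(1))\,\la\,\frac{\la+\la'}2+O(r|\la'-\la|)\asymp\ell^2 .\qedhere
\]
\end{proof}

\section{Riemann Sum Estimates}

For an $r$-local structure we have $\ell_k\le r+1/N\le2r$, and $|z-\mu_k|\le r$ for $z\in S_k$. Define
\[
W^k(z)=W(\ell_k,z-\mu_k),\qquad U_k^+=U_k(b_k),\qquad U_k^-=U_k(b_{k-1}),\qquad
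\sigma=\sqrt{\eta(\cS)/N}+1/N .
\]

\begin{lemma}\label{lem:disc}
For all $k$, $z$ and $x$,
\begin{equation}\label{eq:V}
V_k(z,x)=NJ(\ell_k,z-\mu_k,x-\mu_k)+O(1/N).
\end{equation}
If $\sigma\lesssim\ell_k$, then the content of each $z\in S_k$ has mean distance $O(\sigma)$ from $\mu_k+X(\ell_k,z-\mu_k)$, and
\begin{equation}\label{eq:U}
U_k^\pm=\sum_{z\in S_k}\big(W_\la\mp W_u/2\big)(\ell_k,z-\mu_k)+O(m_k\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The function $y\mapsto f(d(x,y))$ is Lipschitz, and its derivative has total variation $O(1)$. Its value at the midpoint of a cell differs from its average over the cell by at most $1/N$ times the variation of the derivative on that cell. Summing over the cells of $I_k$ gives \eqref{eq:V}.

By \eqref{eq:V}, the mean of $W-J$ under $\beta_z$ is at most $\eta(\cS)/N+O(1/N^2)\lesssim\sigma^2$. Lemma~\ref{lem:W}(b) and the Cauchy--Schwarz inequality then bound the mean distance by $O(\sigma+\sigma^2/\ell_k)=O(\sigma)$. The functions $w^\pm$ are bounded, and are Lipschitz in $x$ on a fixed neighborhood of $X$. So $|w^\pm(\la,u,x)-w^\pm(\la,u,X)|\lesssim d(x,X)$ for all $x$, and Lemma~\ref{lem:W}(d) gives \eqref{eq:U}.
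\end{proof}

We also use the elementary fact that the sum of a function $\phi$ over the producers in an arc equals $M\int\phi$ up to $O(\sup|\phi|+\operatorname{Var}\phi)$, where $\operatorname{Var}$ denotes total variation.

\section{Lower Bounds}\label{app:lower}

Throughout this appendix $\cS$ is an $r$-local structure with $K$ communities and $\eps(\cS)\le\theta\le v/8$. By \eqref{eq:V}, and since $N\ge K_0$ is large,
\begin{equation}\label{eq:prod}
W^j(z)-W^k(z)\le2\theta/N\qquad\text{for all $j$ and all $z\in S_k$.}
\end{equation}
The function $U_k$ is $O(m_k)$-Lipschitz. The two consumers next to $b_k$ are at distance $1/(2N)$ from it, and belong to $D_k$ and $D_{k+1}$. Bounding their regrets gives
\begin{equation}\label{eq:cons}
|U_k^+-U_{k+1}^-|\le\theta+O\big((m_k+m_{k+1})/N\big).
\end{equation}

\subsection{Sizes of the Communities}

\begin{lemma}\label{lem:size}
For all $k$ we have $\ell/2\le\ell_k\le2\ell$ and $|\ell_{k+1}-\ell_k|\le\ell^2$. If the $n_k$ are not all equal, then $K^3\lesssim N$.
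\end{lemma}

\begin{proof}
Let $j=k\pm1$ with $\ell_j>\ell_k$, and let $z\in S_k$. Since $|\mu_j-\mu_k|\le\ell_j$, Lemma~\ref{lem:W}(c) gives
\[
W^j(z)-W^k(z)\ge\tfrac v2(\ell_j-\ell_k)-C\ell_k\ell_j(|z-\mu_k|+\ell_j).
\]
As $\ell_j-\ell_k\ge1/N$, the right side of \eqref{eq:prod} is at most $\frac v4(\ell_j-\ell_k)$. Hence
\begin{equation}\label{eq:step}
\ell_j-\ell_k\lesssim\ell_k\ell_j(|z-\mu_k|+\ell_j)\lesssim r\,\ell_k\ell_j .
\end{equation}
Thus $|\log\ell_{k+1}-\log\ell_k|\lesssim r(\ell_k+\ell_{k+1})$ for every $k$. Summing around the circle shows that any two lengths differ by a factor of at most $e^{Cr}\le2$. Together with \eqref{eq:step}, this proves the first statement.

If the lengths are not all equal, choose a shortest arc $I_k$ that has a longer neighbor $I_j$. Let $z\in S_k$, and let $I_i$ be the arc containing $z$. By Lemma~\ref{lem:W}(c),
\[
W^i(z)\ge W(\ell_k,\ell_i/2)\ge W(\ell_k,0)-C\ell^3,\qquad
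W^k(z)\le W(\ell_k,0)-\kappa\ell(z-\mu_k)^2 .
\]
So \eqref{eq:prod} gives $|z-\mu_k|\lesssim\ell+(N\ell)^{-1/2}$. The first inequality in \eqref{eq:step} now yields $1\lesssim N\ell^3+(N\ell^3)^{1/2}$, and hence $N\ell^3\gtrsim1$.
\end{proof}

For the rest of this appendix we assume that $K^3\lesssim N$. This holds by Lemma~\ref{lem:size} if $K\nmid N$, and by hypothesis in Proposition~\ref{prop:div}. Then $\omega\lesssim\ell$ and $\sigma\lesssim\ell^{3/2}$, so \eqref{eq:U} applies.

\subsection{Locations of the Producers}

Note that $W^{k+1}(b_k+t)-W^k(b_k+t)=\Psi(\ell_k,\ell_{k+1},t)$.

\begin{lemma}\label{lem:arcs}
The function $\Psi(\ell_k,\ell_{k+1},\cdot)$ has a unique zero $t_k$ in $[-2r,2r]$. It has the sign of $\ell_k-\ell_{k+1}$, and
\begin{equation}\label{eq:t}
|\ell_k-\ell_{k+1}|\asymp\ell^2|t_k| .
\end{equation}
The arcs $Z_k=[b_{k-1}+t_{k-1},\,b_k+t_k)$ have length $\gtrsim\ell$ and partition the circle. Every producer in $S_k$ is within $O(\theta\omega)$ of $Z_k$, and $m_k\asymp N\ell$.
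\end{lemma}

\begin{proof}
By \eqref{eq:prod}, the function is at most $2\theta/N$ at the points of $S_k$, and at least $-2\theta/N$ at the points of $S_{k+1}$. Both sets are non-empty and lie within $r+\ell$ of $b_k$. By Lemma~\ref{lem:Psi} the slope is $\asymp\ell^2$ on $[-3r,3r]$. So there is a unique zero, it satisfies $|t_k|\le r+\ell+C\theta\omega\le2r$, and
\begin{equation}\label{eq:sides}
z\le b_k+t_k+C\theta\omega\quad(z\in S_k),\qquad z\ge b_k+t_k-C\theta\omega\quad(z\in S_{k+1}).
\end{equation}
The sign of $t_k$ and \eqref{eq:t} follow from the value of $\Psi$ at $t=0$.

By \eqref{eq:U} we have $U_k^\pm=(v+o(1))m_k$. The Lipschitz bound gives $|U_k^+-U_k^-|\lesssim\ell m_k$. Together with \eqref{eq:cons}, these imply $U_{k+1}^+\le(1+C\ell)U_k^++2\theta$. Iterating at most $K$ times gives $\max_km_k\lesssim\min_km_k+K$. The average of the $m_k$ is $M\ell\gtrsim K^2$, so $m_k\asymp N\ell$ for all $k$.

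By \eqref{eq:sides}, $m_k\le M(\ell_k+t_k-t_{k-1}+2C\theta\omega)+1$. Since $\omega\lesssim\ell$ and $\theta$ is small, $\ell_k+t_k-t_{k-1}\gtrsim\ell$. These positive numbers are the lengths of the consecutive arcs $Z_k$, and they sum to $1$.
\end{proof}

It follows that $S_k$ and the set of producers in $Z_k$ differ only within $O(\theta\omega)$ of the endpoints of $Z_k$. Since $M\omega\asymp K^2$ and $\theta K^2\ge1$, they differ in $O(M\theta\omega)$ elements. Put $p_k=t_{k-1}-\ell_k/2$ and $q_k=t_k+\ell_k/2$. For any function $\phi$ on an interval containing $[p_k,q_k]$ and $S_k-\mu_k$, we obtain
\begin{equation}\label{eq:sum}
\frac1M\sum_{z\in S_k}\phi(z-\mu_k)=\int_{p_k}^{q_k}\phi(u)\,du+O\big(\theta\omega(\sup|\phi|+\operatorname{Var}\phi)\big).
\end{equation}

\subsection{An Almost Conserved Quantity}

Define
\[
H(\la,s,t)=\int_{s-\la/2}^{t+\la/2}W_\la(\la,u)\,du+\frac{W(\la,s-\la/2)+W(\la,t+\la/2)}2,
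\qquad H^k=H(\ell_k,t_{k-1},t_k).
\]

\begin{lemma}\label{lem:H}
For all $j$ and $k$,
\begin{align}
|H^{k+1}-H^k|&\lesssim\ell\sigma+\theta\omega,\label{eq:Hloc}\\
|H^j-H^k|&\lesssim\sigma+\theta\omega.\label{eq:Hglob}
\end{align}
\end{lemma}

\begin{proof}
Apply \eqref{eq:sum} to $W_\la$, whose supremum and variation are $O(1)$, and to $W_u$, whose supremum and variation are $O(\ell)$. With \eqref{eq:U}, this gives
\begin{align*}
\frac{U_k^-+U_k^+}{2M}&=\int_{p_k}^{q_k}W_\la(\ell_k,u)\,du+O(\ell\sigma+\theta\omega),\\
\frac{U_k^--U_k^+}{M}&=W(\ell_k,q_k)-W(\ell_k,p_k)+O(\ell\sigma+\ell\theta\omega).
\end{align*}
Let $G_k=U_k^+/M+W(\ell_k,q_k)$. The two identities give $G_k=H^k+O(\ell\sigma+\theta\omega)$. The second alone gives
\[
G_k=U_k^-/M+W(\ell_k,p_k)+O(\ell\sigma+\ell\theta\omega).
\]
By the definition of $t_{k-1}$ we have $W(\ell_k,p_k)=W(\ell_{k-1},q_{k-1})$. By \eqref{eq:cons},
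\[
|U_k^--U_{k-1}^+|/M\lesssim(\theta+\ell)/N\le\ell\theta\omega+\ell\sigma .
\]
Hence $|G_k-G_{k-1}|\lesssim\ell(\sigma+\theta\omega)$. One step gives \eqref{eq:Hloc}, and at most $K$ steps give \eqref{eq:Hglob}.
\end{proof}

Put $e_k=t_k-t_{k-1}$, $T=\max_k|t_k|$ and $h(\la)=H(\la,0,0)$. Lemma~\ref{lem:W}(c) gives $h'=2v+o(1)$ and $H_t=v+o(1)$. By evenness and \eqref{eq:sym}, we have $\frac d{ds}H(\la,s,s)=O(\la|s|)$. Moving from $(0,0)$ to $(t_{k-1},t_{k-1})$ and then to $(t_{k-1},t_k)$, we obtain
\begin{equation}\label{eq:Hexp}
H^k=h(\ell_k)+\nu_ke_k+O(\ell T^2),\qquad v/2\le\nu_k\le2 .
\end{equation}

\begin{lemma}\label{lem:T}
We have $T\lesssim K(\sigma+\theta\omega)$.
\end{lemma}

\begin{proof}
Let $E=\sigma+\theta\omega+\ell T^2$. By \eqref{eq:Hglob} and \eqref{eq:Hexp},
\begin{equation}\label{eq:pair}
h(\ell_k)-h(\ell_j)+\nu_ke_k-\nu_je_j=O(E)\qquad\text{for all }j,k.
\end{equation}
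If $I_k$ is a longest arc, then $t_{k-1}\le0\le t_k$, so $e_k\ge0$. If $I_j$ is a shortest arc, then likewise $e_j\le0$. For this pair, \eqref{eq:pair} gives $\ell_k-\ell_j\lesssim E$. So all lengths agree up to $O(E)$, and \eqref{eq:pair} becomes $\nu_ke_k-\nu_je_j=O(E)$ for all $j,k$.

The sequence $(e_k)$ has both a non-negative and a non-positive term, and therefore $|e_k|\lesssim E$ for all $k$. The sequence $(t_k)$ also has both kinds of terms. Hence
\[
T\lesssim KE=K(\sigma+\theta\omega)+T^2 .
\]
Since $T\le2r$ and $r$ is small, the last term can be absorbed into the left side.
\end{proof}

\subsection{The Effect of Indivisible Agents}

\begin{lemma}\label{lem:six}
If the $n_k$ are not all equal, then $\eta(\cS)\gtrsim K^6/N$.
\end{lemma}

\begin{proof}
Let $d_k=\ell_{k+1}-\ell_k$, so that $|d_k|\lesssim\ell^2T$ by \eqref{eq:t}. The function $\Psi$ vanishes at $(\ell_{k-1},\ell_k,t_{k-1})$ and at $(\ell_k,\ell_{k+1},t_k)$. By the mean value theorem, at some point of the segment joining them,
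\[
0=(\Psi_\la+\Psi_{\la'})\,d_{k-1}+\Psi_{\la'}\,(d_k-d_{k-1})+\Psi_t\,e_k .
\]
By Lemma~\ref{lem:Psi}, the first term is $O(\ell^3T^2)$. Dividing by $\Psi_t\asymp\ell^2$ gives
\[
e_k=-\nu_k'\,\omega\,(n_{k+1}-2n_k+n_{k-1})+O(\ell T^2),\qquad\nu_k'\asymp1 .
\]
The second differences of $(n_k)$ are integers that sum to zero. They do not all vanish, because $(n_k)$ is periodic and not constant. So there is an index $k$ at which the second difference is at most $-1$, while at $k+1$ it is at least $0$. For this index,
\[
e_k\ge\kappa\omega-C\ell T^2,\qquad e_{k+1}\le C\ell T^2 .
\]
By \eqref{eq:Hexp} we get $H^k-H^{k+1}\ge\kappa\omega-C(\ell^2T+\ell T^2)$. Comparing with \eqref{eq:Hloc},
\[
\omega\lesssim\ell\sigma+\theta\omega+\ell^2T+\ell T^2 .
\]
Lemma~\ref{lem:T} bounds the last two terms. First, $\ell^2T\lesssim\ell\sigma+\theta\omega$. Second, using $\sigma^2\lesssim\theta/N$ and $K\omega\lesssim1$,
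\[
\ell T^2\lesssim K\sigma^2+K\theta^2\omega^2\lesssim\theta\omega .
\]
Thus $\omega\lesssim\ell\sigma+\theta\omega$. As $\theta$ is small, $\sigma\gtrsim K\omega=K^3/N$. As $K\ge K_0$, the term $1/N$ in $\sigma$ is negligible. Therefore $\sqrt{\eta(\cS)/N}\gtrsim K^3/N$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:two}
If the $n_k$ are all equal and $K\nmid M$, then $\eta(\cS)\gtrsim K^2/N$.
\end{lemma}

\begin{proof}
Here $\ell_k=\ell$ and $t_k=0$ for all $k$, and $S_k$ lies within $\ell$ of $\mu_k$. On $[-\ell,\ell]$, the functions
\[
\phi^\pm(u)=(W_\la\mp W_u/2)(\ell,u)-W_\la(\ell,0)
\]
have supremum and variation $O(\ell^2)$. They have the same integral $\Phi$ over $[-\ell/2,\ell/2]$. By \eqref{eq:U} and \eqref{eq:sum},
\[
U_k^\pm=W_\la(\ell,0)\,m_k+M\Phi+O(N\ell\sigma+\theta).
\]
Since $K\nmid M$, some $m_k$ differs from $m_{k+1}$. Then \eqref{eq:cons} gives $v/2\lesssim N\ell\sigma+\theta+\ell$. Hence $\sigma\gtrsim K/N$, and the claim follows as before.
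\end{proof}

\section{Upper Bounds}\label{app:upper}

All structures in this appendix satisfy $|\ell_j-\ell|\le1/N$ and $\ell_j\le2\ell$. For $0\le s\le2\ell$ we then have
\begin{equation}\label{eq:comp}
\begin{aligned}
d(z,\mu_j)\le s&\ \Longrightarrow\ W^j(z)\ge W(\ell,s)-O(1/N),\\
d(z,\mu_j)\ge s&\ \Longrightarrow\ W^j(z)\le W(\ell,s)+O(1/N).
\end{aligned}
\end{equation}
If $d(z,\mu_j)\le r$, this follows from Lemma~\ref{lem:W}(c). Otherwise, for each content $x$ and each $y\in I_j$, one of $d(x,z)$ and $d(x,y)$ is at least $r/3$. Hence $W^j(z)\le\ell_j(\max\{f(r/3),g(r/3)\}-c)$. On the other hand $W(\ell,s)=\ell(v+O(\ell))$, so \eqref{eq:comp} holds because $K\ge K_0$.

\subsection{Equal-Arc Structures}

\begin{lemma}\label{lem:equal}
If $K_0\le K\le\min\{N,M\}$, then every equal-arc structure has regret $O(1)$.
\end{lemma}

\begin{proof}
Let $\bar\mu_k$ be the midpoint of the $k$th arc of length $\ell$. Each arc contains a consumer and a producer. We have $\ell_k\ge\ell/2$ and $|\mu_k-\bar\mu_k|\le1/(2N)$. By \eqref{eq:V} and Lemma~\ref{lem:W}(b), near-optimal content lies in a region where $g$ is continuous, so optimal content exists.

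For $z\in S_k$ and $j\ne k$, we have $d(z,\mu_k)\le\ell/2+1/(2N)$ and $d(z,\mu_j)\ge\ell/2-1/(2N)$. So \eqref{eq:comp} gives $W^j(z)\le W^k(z)+O(1/N)$. Also $W^k(z)>0$. By \eqref{eq:V}, every producer has regret $O(1)$.

Here $\sigma=1/N\le\ell_k$. By Lemmas~\ref{lem:disc} and~\ref{lem:W}(a), the content of $z\in S_k$ is within $O(1/N)$ of $\bar\mu_k+X(\ell,z-\bar\mu_k)$. Hence $U_k(y)=\bar U(y-\bar\mu_k)+O(1)$ for all $y$, where
\[
\bar U(s)=M\int_{-\ell/2}^{\ell/2}\big[g(X-u)f(d(X,s))-c\big]\,du,\qquad X=X(\ell,u).
\]
The function $\bar U$ is even, and is positive on $[-\ell/2,\ell/2]$. For $0\le s\le\ell/2\le s'\le1/2$ we have $d(X,s)\le\ell/2-X\le d(X,s')$, because $|X|\le\ell/4$. Thus $\bar U(s)\ge\bar U(s')$, and every consumer has regret $O(1)$.
\end{proof}

\subsection{Structures with Shifted Content}

\begin{lemma}\label{lem:lin}
Let $\Delta_1,\dots,\Delta_K$ be real numbers with $\sum_k|\Delta_k|\le\Gamma$. Then the cyclic system
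\[
A_k+A_{k+1}+B_k-B_{k+1}=\Delta_k,\qquad k=1,\dots,K,
\]
has a solution with $|A_k|\le2\Gamma$ and $|B_k|\le\Gamma/K$.
\end{lemma}

\begin{proof}
If $K$ is odd, take $B_k=0$ and $A_k=\frac12\sum_{i=0}^{K-1}(-1)^i\Delta_{k+i}$. If $K$ is even, let $s=\sum_k(-1)^k\Delta_k$ and $B_k=(-1)^ks/(2K)$. The numbers $\Delta_k'=\Delta_k-(-1)^ks/K$ have alternating sum zero. So the recursion $A_1=0$, $A_{k+1}=\Delta_k'-A_k$ returns to $A_{K+1}=0$, and $|A_k|\le\sum_j|\Delta_j'|\le2\Gamma$.
\end{proof}

\begin{lemma}\label{lem:constr}
Let $\Gamma=K^2$ if $K\nmid N$, and $\Gamma=K$ if $K\mid N$. If $K\ge K_0$ and $K^2\Gamma^2\le N$, then there is an $r$-local structure with $K$ communities and regret $O(K^2\Gamma^2/N)$. In it, each community has at least two consumers, its producers are consecutive, and each producer makes a single content type.
\end{lemma}

\begin{proof}
\emph{Membership.} Write $N=Kn+R$ with $0\le R<K$. Give $n+1$ consumers to each of the first $R$ communities, and $n$ to each of the others. By Lemma~\ref{lem:Psi}, $\Psi(\ell_k,\ell_{k+1},\cdot)$ has a zero $t_k=O(\omega)$. At most two of the $t_k$ are non-zero, and none is if $K\mid N$. In both cases the hypothesis gives $1/N\le\ell^4$ and $t_k=O(\ell^4)$. Let $S_k$ be the set of producers in $[b_{k-1}+t_{k-1},b_k+t_k)$. Then $m_k=M\ell(1+O(\ell^3))$, and each community has diameter at most $2\ell\le r$.

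For $z\in S_k$ we have $W^k(z)>0$ and
\begin{equation}\label{eq:best}
W^k(z)\ge W^j(z)\qquad\text{for all }j.
\end{equation}
For $j=k\pm1$ this holds because $\Psi_t>0$. For the other $j\ne k$ we have $d(z,\mu_j)\ge1.4\ell$ and $d(z,\mu_k)\le0.6\ell$. Then \eqref{eq:best} follows from \eqref{eq:comp}, since $W(\ell,0.6\ell)-W(\ell,1.4\ell)\gtrsim\ell^3$.

\emph{The initial imbalance.} First let each $z\in S_k$ produce $\mu_k+X(\ell_k,u)$, where $u=z-\mu_k$. By Lemma~\ref{lem:W}(c,d) and the oddness of $W_u$,
\[
U_k^\pm=M\int_{-\ell/2}^{\ell/2}W_\la(\ell,u)\,du+O\big(1+M|t_{k-1}|+M|t_k|\big).
\]
Therefore the numbers $\Delta_k=U_{k+1}^--U_k^+$ satisfy $\sum_k|\Delta_k|\lesssim\Gamma$. Lemma~\ref{lem:lin} provides $A_k=O(\Gamma)$ and $B_k=O(\Gamma/K)$. Changing each $U_k^\pm$ by $B_k\pm A_k$ would remove all the imbalances.

\emph{Shifting the content.} We shift the content of each $z\in S_k$ by $s_k+s_k'\sgn(u)$. At $x=X(\ell_k,u)=O(\ell^2)$ we have
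\[
\tfrac12(w^+_x-w^-_x)=a+o(1),\qquad
\tfrac12(w^+_x+w^-_x)=g'(X-u)F_\la+g(X-u)F_{\la x}=\gamma u+o(1)\ell .
\]
The values of $u$ are equally spaced, and they fill $[-\ell/2,\ell/2]$ up to $O(\ell^4)$. So the averages of $\sgn(u)$, $u/\ell$ and $|u|/\ell$ over $S_k$ are $o(1)$, $o(1)$ and $1/4+o(1)$. Consequently, the first-order change of $U_k^\pm$ equals $B_k\pm A_k$ exactly when
\[
m_k\begin{pmatrix}a+o(1)&o(1)\\ o(1)&\gamma/4+o(1)\end{pmatrix}
\begin{pmatrix}s_k\\ s_k'\end{pmatrix}
=\begin{pmatrix}A_k\\ KB_k\end{pmatrix},
\]
where the entries of the matrix do not depend on $s_k$ and $s_k'$. The matrix has a bounded inverse. So there is a solution with
\[
|s_k|+|s_k'|\lesssim\xi,\qquad\text{where }\xi=K\Gamma/N\le\ell^2 .
\]
After the shift, all content of community $k$ is still within $O(\ell^2)$ of $\mu_k$. In that range $w^\pm_{xx}=O(1)$. By Taylor's theorem, the new utilities satisfy
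\begin{equation}\label{eq:fixed}
|U_k^+-U_{k+1}^-|\lesssim N\ell\,\xi^2 .
\end{equation}

\emph{Regret of the producers.} By \eqref{eq:best}, \eqref{eq:V} and Lemma~\ref{lem:W}(b), it is $O(N\xi^2+1/N)=O(K^2\Gamma^2/N)$.

\emph{Regret of the consumers.} Let $y\in D_k$ and $j\ne k$. Suppose that $j=k+1$ and that $y$ is within $\ell/4$ of $b_k$. Then all content of community $k$ lies to the left of $y$, and all content of community $k+1$ lies to the right of $b_k$. Since $f$ is non-increasing,
\[
U_{k+1}(y)-U_k(y)\le U_{k+1}^--U_k^+,
\]
and \eqref{eq:fixed} applies. The case in which $j=k-1$ and $y$ is within $\ell/4$ of $b_{k-1}$ is symmetric.

In all remaining cases $d(y,\mu_j)\ge d(y,\mu_k)+\ell/3$, and so $f(d(y,\mu_k))-f(d(y,\mu_j))\gtrsim\ell$. For every community $i$ we have
\[
U_i(y)=M\ell\,\big[f(d(y,\mu_i))-c+O(\ell^2)\big].
\]
Hence $U_k(y)>U_j(y)$ in these cases. The same formula gives $U_k(y)>0$. Every consumer therefore has regret $O(N\ell\xi^2)=O(K^2\Gamma^2/N)$.
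\end{proof}

\section{Proofs of the Propositions and Corollaries}

From now on $r$, $\theta$ and $K_0$ are fixed, and constants may depend on them.

\begin{proof}[Proof of Proposition~\ref{prop:forced}]
Since $K\nmid N$, the $n_k$ are not all equal. Part (a) follows from Lemmas~\ref{lem:size} and~\ref{lem:six}.

For (b), choose $k$ with $n_k>n_{k+1}$. By Lemma~\ref{lem:arcs}, $t_k\ge\kappa\omega$. The same lemma shows that $S_k$ contains a producer within $C\theta\omega+1/M$ of $b_k+t_k$. Here $\kappa$ and $C$ are the constants of Appendix~\ref{app:lower}, so this distance is at most $\kappa\omega/2$. That producer lies at least $\kappa\omega/2$ beyond the right endpoint of $I_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Every $r$-local structure either has regret above $\theta$ or, by Proposition~\ref{prop:forced}(a), has regret $\gtrsim K^6/N$. This is the lower bound. The upper bound follows from Lemma~\ref{lem:constr} if $K^6\le N$, and from Lemma~\ref{lem:equal} otherwise.
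\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
A structure with regret at most $\theta$ has regret $\gtrsim K^2/N$, by Lemma~\ref{lem:six} or Lemma~\ref{lem:two}. The same bound holds for all other structures, since $K^2/N\le1$. The upper bound follows from Lemma~\ref{lem:constr} if $K^4\le N$, and from Lemma~\ref{lem:equal} otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
An equal-arc structure has $\eta(\cS)=0$. The first statement therefore follows from Proposition~\ref{prop:forced}(a) and Lemma~\ref{lem:equal}.

For the second statement take
\[
c=\tfrac12,\qquad g(t)=1-t^2,\qquad f(t)=1-t-\tfrac s2t^2+\tfrac16t^3,\qquad 0<s\le\tfrac14 .
\]
These satisfy the assumptions of~\cite{disc}. They have $a=1$ and $|f''|\le1$, so $r$, $\theta$ and $K_0$ can be chosen independently of $s$. Fix $s<1/K_0$. In~\cite{disc} the arcs must be shorter than a number $b$ such that $f''<0$ on $[0,b]$. Since $f''(t)=t-s$, every allowed number of arcs satisfies $K>1/s>K_0$. Now apply the first statement with $N=M$ any prime larger than $K$.
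\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:number}]
If each community has at least two consumers, then $K\le N/2$. So $K\ge K_0$ implies $K\nmid N$, and Proposition~\ref{prop:forced}(a) gives $K^6\lesssim\eps N$. This bound also holds for $K<K_0$, because $\eps N\ge C_0$.

Conversely, let $K=\lfloor\kappa(\eps N)^{1/6}\rfloor$ for a small constant $\kappa$. If $C_0$ is large, then $K\ge K_0$. Lemma~\ref{lem:constr} then gives a structure of the required kind with regret $O(\kappa^6\eps)<\eps$.
\end{proof}

\end{document}
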